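\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{{\sf E}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\X}{{\cal X}}
\newcommand{\Hol}{{\cal H}(q,L)}
\newcommand{\bB}{{\mathbf B}}
\newcommand{\bS}{{\boldsymbol\Sigma}}

\begin{document}

\title{Dimension Reduction without Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regression function with high-order interactions among its $p$ covariates may have only low-order interactions among suitable linear combinations of them. We show that the full gain in convergence rate can be obtained without looking for these combinations. One estimator, computed by forward selection from a fixed tensor-product basis, has a risk bounded by the ranks of the outer products of the derivatives of all orders. Suppose, in particular, that a $q$-smooth function is a sum of $K$ functions of $R$ unknown linear combinations each. The estimator then attains the squared error $\min\{(K/n)^{2q/(2q+R)},n^{-2q/(2q+p)}\}$, which we prove to be the minimax rate for every $K$. There is no logarithmic factor, no separation condition on the directions and no bound on the individual summands. The estimator is not told $K$, $R$ or $q$, and for fixed $p$ its running time is a polynomial in $n$ that does not depend on $K$. The choice of basis matters: we prove that the multivariate adaptive regression spline (MARS) cannot improve on the $p$-dimensional rate even over single-index models.
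\end{abstract}

\section{Introduction}\label{sec1}

A $q$-smooth regression function of $p$ covariates can be estimated from $n$ observations with squared error of order $n^{-2q/(2q+p)}$, and in general no better \citep{S82}. If the covariates interact only $R$ at a time, $p$ may be replaced by $R$ \citep{S94}. The multivariate adaptive regression spline \citep[MARS,][]{F91} is designed to find such structure by selecting products of marginal basis functions. The order of interaction, however, depends on the coordinates. A function of $x_1+\cdots+x_p$ typically has order $p$ in the original covariates and order one after a rotation.

This observation leads \cite{LLX23} to dimension-reduced MARS (drMARS). They estimate the central mean subspace from the outer product of the gradients of a MARS fit, and then refit on the resulting $d$ linear combinations. Their theorems take the order of the approximation error as an assumption. In their Remark 5 they conjecture that, with accurate directions, the squared error is of order $n^{-2q/(2q+d)}$, whereas conventional MARS stays at $n^{-2q/(2q+p)}$. Their wider aim, to lower the order of interaction by linear combinations, corresponds to the model
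\begin{equation}\label{model}
G(x)=\E(Y\mid X=x)=\sum_{k=1}^K g_k(\bB_k\tp x),
\end{equation}
with unknown $p\times R$ matrices $\bB_k$. The case $K=1$ is the multiple-index model. The case $R=1$ is projection pursuit regression \citep{FS81}, and contains the neural networks with one hidden layer of $K$ units. A model with interactions of order $R$ among $d$ linear combinations has $K\le\binom dR$.

Rates with $R$ in the exponent are known for several versions of (\ref{model}). \cite{C91} treats a bounded number of directions separated by a fixed angle. \cite{GL09} treat well-conditioned additive multiple-index models in white noise, with a logarithmic factor. \cite{BB14} and \cite{SH20} cover general compositions by model selection and by deep networks. These results control the summands $g_k$ individually and rest on a global search. A grid search over the directions takes time exponential in $K$. For $R=1$, \cite{C03} avoids the search by thresholding in a ridgelet frame, with near-optimal risk when the ridge components have controlled norms. \cite{BGO19} compute a rotation that lowers the effective order of interaction. A different line of work concerns the dependence on $p$ when the number of indices is fixed \citep[e.g.,][]{DKM26}; here $p$ is fixed, as in the theorems of \cite{LLX23}.

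The main difficulty in (\ref{model}) is cancellation. When $K$ is large, some directions are necessarily close, and the summands can be far larger than their sum. Already $\eta^{-1}\{g(x_1+\eta x_2)-g(x_1)\}$ stays smooth as $\eta\to0$ while its two terms diverge. Smoothness of $G$ therefore gives no bound on the $g_k$, and arguments that treat one summand at a time do not apply.

We replace the directions by a sequence of integers that is insensitive to cancellation. Let $r_t(G)$ be the rank of the outer product of the derivatives of order $t$, so that $r_1(G)=d$, and let $\bar r_T(G)$ be the largest of $1,r_1(G),\ldots,r_T(G)$. Our main result, Theorem \ref{th3}, gives a single polynomial-time estimator such that, for every $q$-smooth $G$,
\begin{equation}\label{intro}
\E\|\widehat G-G\|^2\le C\min_{T\ge1}\left\{T^{-2q}+\frac{T\,\bar r_T(G)}{n}\right\}.
\end{equation}
No model for $G$ is assumed, and $C$ does not depend on the ranks. Under (\ref{model}), the bound equals the minimax rate jointly in $K$ and $n$ (Theorem \ref{th4}). To our knowledge, neither this rate nor a polynomial-time estimator attaining it was known. The bound also gives the $R$-dimensional rate as soon as $r_t(G)<\binom{t+R}{R}$ for one order $t$. Sufficient dimension reduction is the case $t=1$ of this criterion.

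Like MARS, the estimator selects products of marginal basis functions by a forward pass in the original coordinates. Its marginal functions are local sinusoids. Theorem \ref{th1} shows that hinge functions cannot do the same job, which confirms the negative half of the conjecture above. The rate in the positive half is attained by our estimator; we do not prove that drMARS itself attains it.

Our proof borrows from adaptive filtering. \cite{JN09,JN10} denoise signals on a grid using short filters that reproduce a translation-invariant space, together with their convolutions, and \cite{O24} obtains a nearly optimal dependence on the dimension of that space for univariate sequences. We use such filters only in the analysis. Two further ingredients are an approximation by polynomials that preserves every homogeneous differential equation with constant coefficients, and an average of the filter over dilations. The latter aligns the large Fourier coefficients along rays, so that selecting them in blocks of length $\log n$, as in wavelet block thresholding \citep{C99}, removes the logarithmic cost of selection. The description of ridge sums by differential equations goes back to \cite{DS84}.

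Section \ref{sec2} gives the lower bound for MARS. Section \ref{sec3} introduces the ranks and the basis, Section \ref{sec4} presents the estimator and its optimality, and Section \ref{sec5} concludes. All proofs are in the appendix. We write $\X=(0,1)^p$ with $p\ge2$, and $\|\cdot\|$ for the norm of $L^2(\X)$. The symbol $|\cdot|$ denotes Euclidean length or volume, and $|\alpha|$ is the order of a multi-index. For $q,L>0$, the H\"older class $\Hol$ consists of the functions whose derivatives of order at most $s=\lceil q\rceil-1$ are bounded by $L$, those of order $s$ being $(q-s)$-H\"older with constant $L$.

\section{MARS without dimension reduction}\label{sec2}

A MARS basis function is a product of hinges $(x_k-t)_+$ or $(t-x_k)_+$ in distinct covariates, with arbitrary knots. The empty product is the constant. Let ${\cal M}_m$ be the set of linear combinations of $m$ such functions, with no limit on the order of interaction. MARS chooses its final model by the generalized cross-validation score
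\[
{\sf GCV}=\frac{{\sf RSS}/n}{\{1-{\sf C}(m)/n\}^2},
\]
where ${\sf RSS}$ is the residual sum of squares and ${\sf C}(m)\ge m$ is a fixed cost function. Models with ${\sf C}(m)\ge n$ are excluded. Consider the single-index functions
\[
G_N(x)=c_0N^{-q}\cos\{3\pi N(x_1+\cdots+x_p)\},\qquad N=1,2,\ldots,
\]
where $c_0>0$ is small enough that all of them belong to $\Hol$.

\begin{theorem}\label{th1}
(i) If $m\le N^p/2$, every $f\in{\cal M}_m$ satisfies $|f-G_N|\ge c_0N^{-q}/2$ on a subset of $\X$ of volume at least $3^{-p-1}$.

(ii) Let $N=\lceil n^{1/(2q+p)}\rceil$ and $Y_i=G_N(X_i)+\varepsilon_i$, where the $X_i$ are uniform on $\X$, the $\varepsilon_i$ are ${\sf N}(0,\sigma^2)$, all are independent, and $c_0\le\sigma/12$. Let $\widetilde G$ be the least squares fit on any data-dependent set of MARS basis functions that contains the constant and whose ${\sf GCV}$ score is at most that of the constant model. There is $c>0$ such that, with probability tending to one,
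\[
\frac1n\sum_{i=1}^n\{\widetilde G(X_i)-G_N(X_i)\}^2\ge c\,n^{-2q/(2q+p)}.
\]
\end{theorem}

\begin{remark}
Part (ii) covers the algorithm of \cite{F91} for any length of the forward pass, since the backward pass ends at the constant model. It is a worst-case statement, as the link depends on $n$. By part (i), the worst-case $L^2$ error of $m$-term MARS approximation over single-index functions is at least of order $m^{-q/p}$. Hence any estimator with at most $n$ MARS terms has worst-case integrated squared error at least of order $n^{-2q/p}$. An earlier lower bound, for the function $(x_1+x_2-1)_+$ in the uniform norm, is due to \cite{ES19}.
\end{remark}

\section{Ranks of derivatives and a fixed basis}\label{sec3}

For a continuous function $F$ on $\X$, define
\[
r_t(F)=\dim{\sf span}\{\partial^\alpha F:|\alpha|=t\},\qquad \bar r_T(F)=\max\{1,r_1(F),\ldots,r_T(F)\}.
\]
Derivatives are taken in the sense of distributions, so $r_t(F)$ is defined for every $t$, whatever the smoothness of $F$. If the vector $F^{(t)}$ of derivatives of order $t$ is square integrable and $X$ has a bounded positive density, then $r_t(F)$ is the rank of $\E[F^{(t)}(X)F^{(t)}(X)\tp]$. For $t=1$ this matrix is the outer product of gradients $\bS_F$ used by \cite{XTLZ02} and \cite{LLX23}. We always have $r_t(F)\le(t+1)^{p-1}$, and structure lowers the exponent.

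\begin{proposition}\label{pr1}
(i) Let $F(x)=\sum_{k=1}^KP_k(x)g_k(\bB_k\tp x)$, where the $\bB_k$ are $p\times R$ matrices, the $g_k$ are continuous and the $P_k$ are polynomials of degree at most $D$. Then $r_t(F)\le K\binom{p+D}{p}(t+1)^{R-1}$ for all $t$.

(ii) Let $1\le R<p$. If $r_{t_0}(F)<\binom{t_0+R}{R}$ for some $t_0\ge1$, then $r_t(F)\le t_0(t+1)^{R-1}$ for all $t\ge t_0$.
\end{proposition}

We now construct the basis. Put $\delta=1/(100p)$, and define knots and intervals by
\[
t_k=(1+e^{-\delta k})^{-1},\qquad I_k=(t_{k-1},t_{k+1}),\qquad k\in\mathbb Z.
\]
Let $c_k$ be the midpoint of $I_k$. For a rectangle $Q=I_{k_1}\times\cdots\times I_{k_p}$ and a frequency $\nu\in\mathbb Z^p$, set
\begin{equation}\label{basis}
h_{Q,\nu}(x)=\prod_{j=1}^p|I_{k_j}|^{-1/2}\,{\bf 1}(x_j\in I_{k_j})\exp\{2\pi{\rm i}\nu_j(x_j-c_{k_j})/|I_{k_j}|\}.
\end{equation}
For each $Q$, these functions form an orthonormal basis of $L^2(Q)$. Complex notation is used for brevity. Fix a smooth function $w\ge0$ with compact support in $(-1,1)$ and $\sum_kw(\cdot-k)=1$, and define the windows
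\[
w_Q(x)=\prod_{j=1}^pw\Big(\delta^{-1}\log\frac{x_j}{1-x_j}-k_j\Big).
\]
The window $w_Q$ is supported in $Q$, the windows sum to one on $\X$, and each point lies in at most $2^p$ rectangles.

\begin{theorem}\label{th2}
For every $F\in\Hol$ and every integer $T\ge1$, there is a linear combination $f$ of at most $CT\,\bar r_T(F)$ functions (\ref{basis}) with $\|F-f\|\le CT^{-q}$. The constant $C$ depends only on $p$, $q$ and $L$.
\end{theorem}

\begin{remark}
Under (\ref{model}), the error of $m$-term approximation is thus $O\{(m/K)^{-q/R}\}$, uniformly in $K$ and in the directions. For a single index this is $m^{-q}$, against $m^{-q/p}$ for MARS. Both bases consist of products of marginal functions. The large number of terms that MARS needs is therefore caused by the hinges rather than by the product structure.
\end{remark}

\section{Estimation by forward selection}\label{sec4}

The estimator selects frequencies in short radial blocks. Let $\ell\ge1$ be an integer. Each $\nu$ with $|\nu|_\infty<\ell$ forms an \emph{inner block} by itself. For any other $\nu$, put $i=\lfloor|\nu|_\infty/\ell\rfloor$ and round the entries of $i\ell\nu/|\nu|_\infty$ to the nearest integers, with a fixed rule for ties. Call the resulting vector $z$ the anchor of $\nu$. Frequencies with a common anchor form an \emph{outer block}. By construction,
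\begin{equation}\label{anchor}
|z|_\infty=i\ell,\qquad |\nu-\tau z|_\infty<1,\qquad \tau=|\nu|_\infty/(i\ell)\in[1,2).
\end{equation}
Given $z$, there are $\ell$ possible values of $\tau$, so a block has at most $2^p\ell$ elements.

Take $\ell=\lceil\log n\rceil$. Keep only the frequencies with $|\nu|_\infty\le n$ and the rectangles with $\max_j|k_j|\le\ell/\delta$. Split the sample into two halves. For each retained rectangle $Q$, carry out the following steps with the responses $w_Q(X_i)Y_i$.
\begin{enumerate}
\item Start from $\widehat f_0=0$. On the first half of the sample, add the block of functions $h_{Q,\nu}$ that most reduces the residual sum of squares, refitting all coefficients by least squares. Repeat this to obtain $\widehat f_1,\ldots,\widehat f_n$. If a fit is not unique, take the coefficients of smallest norm.
\item Let $\widetilde f_t$ be the real part of $\widehat f_t$, truncated to $[-\ell,\ell]$. Let $\widehat G_Q$ be the member of $\widetilde f_0,\ldots,\widetilde f_n$ with the smallest squared prediction error on the second half.
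\end{enumerate}
The estimator is $\widehat G=\sum_Q\widehat G_Q$. It has no tuning parameter. There are $O(\ell^p)$ rectangles and at most $(2n+1)^p$ blocks, so it takes $n^{p+O(1)}$ arithmetic operations.

\begin{assumption}\label{as1}
(i) The pairs $(Y_i,X_i)$, $i=1,\ldots,n$, are independent and identically distributed, and $\varepsilon_i=Y_i-G(X_i)$ satisfies $\E(e^{s\varepsilon_i}\mid X_i)\le e^{\sigma^2s^2/2}$ for all real $s$.

(ii) The covariates take values in $\X$ and have a density $f_X$ with $0<\underline c\le f_X\le\overline c<\infty$. Moreover, $|G|\le L$.
\end{assumption}

\begin{remark}
The density is unknown and need not be continuous, and the errors may be heteroskedastic. No condition is placed on the bias or on the selected basis functions.
\end{remark}

For $F\in\Hol$, write
\[
\rho_n(F)=\min_{T=1,2,\ldots}\left\{T^{-2q}+T\,\bar r_T(F)/n\right\}.
\]

\begin{theorem}\label{th3}
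Under Assumption \ref{as1}, for every $q>0$ and $n\ge4$,
\[
\E\|\widehat G-G\|^2\le C\inf_{F\in\Hol}\left\{\|G-F\|^2+\rho_n(F)\right\},
\]
where $C$ depends only on $p$, $q$, $L$, $\sigma$, $\underline c$ and $\overline c$.
\end{theorem}

\begin{remark}
Taking $F=G$ gives (\ref{intro}), and other choices of $F$ cover structure that holds only approximately. By Proposition \ref{pr1}(i), the rate is $n^{-2q/(2q+1)}$ for additive and single-index models, and for partially linear and varying-coefficient models with one index, in any unknown linear coordinates. This can be faster than the rate associated with the central mean subspace. For example, $\sum_jx_jg_j(\beta\tp x)$ generally has $r_1=p$, but its ranks are bounded.

By Proposition \ref{pr1}(ii), the rate $n^{-2q/(2q+R)}$ holds uniformly over the $G\in\Hol$ with $r_{t_0}(G)<\binom{t_0+R}{R}$, with a constant depending also on $t_0$. Such functions need not be of the form (\ref{model}). For instance, one unknown homogeneous differential equation with constant coefficients, such as a wave equation, already lowers $p$ to $p-1$.
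\end{remark}

Let ${\cal G}(K,R)$ be the set of $G\in\Hol$ that satisfy (\ref{model}) for some $p\times R$ matrices $\bB_k$ and some continuous functions $g_k$. Put
\[
\psi_n(K,R)=\min\left\{(K/n)^{2q/(2q+R)},\ n^{-2q/(2q+p)}\right\}.
\]

\begin{theorem}\label{th4}
There are positive constants $c$, $C$ and $n_0$, depending only on the quantities listed in Theorem \ref{th3}, such that the following hold for all $K\ge1$, $1\le R\le p$ and $n\ge n_0$.

(i) Under Assumption \ref{as1}, $\E\|\widehat G-G\|^2\le C\psi_n(K,R)$ for every $G\in{\cal G}(K,R)$.

(ii) With uniform covariates and independent ${\sf N}(0,\sigma^2)$ errors, $\sigma>0$, every estimator $\check G$ satisfies $\sup_{G\in{\cal G}(K,R)}\E\|\check G-G\|^2\ge c\,\psi_n(K,R)$. This remains true if $\check G$ is given the matrices $\bB_1,\ldots,\bB_K$.
\end{theorem}

\begin{remark}
In the worst case, knowing the directions improves the risk by at most a constant factor. Model (\ref{model}) improves on the $p$-dimensional rate exactly when $K=o(n^{(p-R)/(2q+p)})$. The case $K=1$, $R=d$ gives the rate conjectured by \cite{LLX23}, here in the integrated norm and with no preliminary estimate of the subspace. The case $R=1$ covers every network with one hidden layer of $K$ units whose output lies in $\Hol$, whatever its continuous activation functions and however large its weights.
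\end{remark}

\begin{remark}
If the central mean subspace is wanted, it can be computed afterwards from smoothed gradients, in the spirit of \cite{YXKH23}. Let $G\in\Hol$ be fixed, with $q>1$ and $r_1(G)=d\ge1$. Let $\varphi_h$ be a smooth density supported in $[-h,h]^p$, and let $\bS_h(f)$ be the integral of $\nabla(\varphi_h*f)\nabla(\varphi_h*f)\tp$ over $(h,1-h)^p$. The column space of $\bS_h(G)$ lies in that of $\bS_G$. The two coincide for small $h$, because $\bS_h(G)\to\int_\X\nabla G\nabla G\tp$ as $h\to0$. For such a fixed $h$, Theorem \ref{th3} gives $\bS_h(\widehat G)-\bS_h(G)=O_P(n^{-q/(2q+d)})$. By the Davis--Kahan theorem, the leading $d$ eigenvectors of $\bS_h(\widehat G)$ estimate the subspace at this rate. We do not claim that it is optimal for the subspace.
\end{remark}

\section{Conclusion}\label{sec5}

The rank of the outer product of gradients is the first term of a sequence, and the growth of that sequence bounds the difficulty of a regression problem. Forward selection from a fixed tensor-product basis adapts to this growth. It attains the minimax rate for low-order interactions among any number of unknown linear combinations, which MARS fails to do even for one combination.

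Our results concern rates. The constants grow at least exponentially with $p$, the running time has $p$ in its exponent, and we have not studied the estimator numerically. When $p$ is large, estimating directions may well remain the better route in practice. Two questions are left open: whether the same bound holds up to the boundary of a curved design region, and whether drMARS, iterated if necessary, attains it for $K=1$.

\appendix
\section*{Appendix: Proofs}

Constants $c$ and $C$ are positive, depend only on the quantities listed in the relevant statement, and need not be the same at each occurrence. We write ${\cal F}f(\xi)=\int f(u)e^{-2\pi{\rm i}\xi\tp u}du$ and $\gamma=1/(2q+1)$.

\bigskip
\noindent{\bf Proof of Theorem \ref{th1}}. Put $\epsilon=c_0N^{-q}$.

(i) Divide $\X$ into $N^p$ open cubes of side $1/N$. A basis function involving all $p$ covariates has a vertex, namely its vector of knots. At least half of the cubes contain no vertex of a term of $f$. On such a cube, each term is affine in at least one covariate.

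Let $h=1/(3N)$, and let $\Delta$ be the product of the second forward differences with step $h$ in the $p$ covariates. For $x$ in the lowest corner subcube of side $h$, we have $\Delta f(x)=0$. A shift by $h$ in one covariate changes the sign of $G_N$, so $\Delta G_N(x)=4^pG_N(x)$. The absolute values of the coefficients of $\Delta$ sum to $4^p$. Hence
\[
\max_{z\in\{0,1,2\}^p}|(f-G_N)(x+hz)|\ge|G_N(x)|.
\]
The right side is at least $\epsilon/2$ on two thirds of the corner subcube, and the $3^p$ translates of this subcube are disjoint. The required volume is therefore at least $(N^p/2)(2/3)h^p=3^{-p-1}$.

(ii) Let $m_0=\lfloor N^p/2\rfloor$, let $\widetilde m$ be the number of selected terms, and let $\|\cdot\|_n$ be the empirical norm. We first count the subsets of $n$ given points cut out by the sets $\{|f-G_N|\ge\epsilon/2\}$, $f\in{\cal M}_{m_0}$. There are at most $\{3(n+1)\}^{pm_0}$ choices of covariates, orientations of hinges and positions of knots among the points. For each choice, the values of $f$ at the points are polynomials of degree at most $p+1$ in at most $(p+1)m_0$ parameters. By \cite{W68}, $M$ polynomials of degree at most $D$ in $k\le M$ variables have at most $(CDM/k)^k$ sign patterns. The number of subsets is thus at most $\exp(Cm_0\log n)=e^{o(n)}$. By the Vapnik--Chervonenkis inequality, the empirical frequencies of these sets converge uniformly to their volumes. Part (i) then gives $\|f-G_N\|_n^2\ge c\epsilon^2$ for all $f\in{\cal M}_{m_0}$, with probability tending to one.

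It remains to treat $\widetilde m>m_0$. Let ${\sf RSS}_0$ belong to the constant fit $\overline Y$. With probability tending to one, ${\sf RSS}_0\ge n\sigma^2/2$ and $|\overline Y|\le2\epsilon$. For large $n$, the comparison of the two scores gives
\[
\frac{{\sf RSS}}{{\sf RSS}_0}\le\left\{\frac{1-\widetilde m/n}{1-{\sf C}(1)/n}\right\}^2\le1-\frac{\widetilde m}{2n}.
\]
Consequently $\|\widetilde G-\overline Y\|_n^2=({\sf RSS}_0-{\sf RSS})/n\ge\sigma^2N^p/(8n)\ge\sigma^2N^{-2q}/8\ge16\epsilon^2$. Since $\|\overline Y-G_N\|_n\le3\epsilon$, we obtain $\|\widetilde G-G_N\|_n\ge\epsilon$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Proposition \ref{pr1}}. The number $r_t(F)$ is the rank of the linear map $P\mapsto P(\partial)F$ on homogeneous polynomials of degree $t$. It is therefore subadditive in $F$, invariant under invertible affine changes of variables, and not increased by restriction to an open subset.

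(i) In suitable coordinates, $g_k(\bB_k\tp x)$ depends on at most $R$ variables. Its derivatives of order $s$ thus span a space of dimension at most $(s+1)^{R-1}$. By Leibniz's rule, a derivative of order $t$ of the $k$-th summand is a combination of products of some $\partial^\alpha P_k$, $|\alpha|\le D$, with such derivatives of order $t-|\alpha|$. There are $\binom{p+D}{p}$ choices of $\alpha$.

(ii) The homogeneous $P$ with $P(\partial)F=0$ span an ideal of $\mathbb R[\xi_1,\ldots,\xi_p]$ whose codimension in degree $t$ is $r_t(F)$. By the theorem of \cite{M27}, there is a monomial ideal with the same codimensions that is spanned, in each degree, by the lexicographically largest monomials. The $\binom{t_0+R}{R}$ smallest monomials of degree $t_0$ are those in $\xi_{p-R},\ldots,\xi_p$, and the largest of them is $\xi_{p-R}^{t_0}$. By hypothesis, this monomial lies in the ideal. So does $\xi_{p-R}^{t_0}\xi_p^{t-t_0}$, together with every larger monomial of degree $t$. The remaining monomials involve only $\xi_{p-R},\ldots,\xi_p$ and have degree less than $t_0$ in $\xi_{p-R}$. There are at most $t_0(t+1)^{R-1}$ of them. \hfill$\Box$

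\bigskip
The next three lemmas use local coordinates. On $I_k$, the function $x(1-x)$ varies by a factor of at most $e^{2\delta}$, so
\[
|I_k|\le2\delta e^{2\delta}\inf_{x\in I_k}x(1-x)\le{\rm dist}(I_k,\{0,1\})/(40p).
\]
In particular $|I_k|\le e^{-\delta|k|}$, and
\begin{equation}\label{summ}
\sum_Q|Q|^a<\infty\quad\text{for every }a>0.
\end{equation}
Fix $Q$ and substitute $x_j=c_{k_j}+|I_{k_j}|u_j$. Then $Q$ becomes $(-1/2,1/2)^p$. A function $F\in\Hol$ becomes a function $F_Q$ on $\mathbb U=(-40p,40p)^p$ that satisfies the same H\"older bounds and has ranks at most $r_t(F)$. The window $w_Q$ becomes a smooth function $W$ supported in $(-1/2,1/2)^p$. Each derivative of $W$ is bounded uniformly in $Q$, because the $s$-th derivative of $\log\{x/(1-x)\}$ is $O({\rm dist}(x,\{0,1\})^{-s})$. Put $\mathbb D=[-1,1]^p$.

Let $V_T$ be the space of polynomials of degree at most $T$ that are annihilated by every homogeneous operator $P(\partial)$ annihilating $F_Q$ on $\mathbb U$. These spaces increase with $T$. They are invariant under translations and under dilations $u\mapsto su$, and are spanned by homogeneous polynomials. The pairing $(P,f)\mapsto P(\partial)f$ between homogeneous polynomials of degree $t$ is nondegenerate. Hence the part of $V_T$ of degree $t$ has dimension at most $r_t(F)$, and
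\begin{equation}\label{dim}
\dim V_T\le(T+1)\,\bar r_T(F).
\end{equation}

\begin{lemma}\label{le1}
For each integer $T\ge1$, there is $\Pi_T\in V_T$ with $\sup_{\mathbb D}|F_Q-\Pi_T|\le CT^{-q}$, where $C$ depends only on $p$, $q$ and $L$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{le1}}. Put $N=T+1$ and $a=12p/N$. We use a standard cutoff \citep[Section 1.4]{H90}. Let $\chi_1$ be the convolution of the indicator of $[-24p,24p]$, $N$ uniform densities on $[-a,a]$, and a smooth density on $[-1,1]$. The derivative of each uniform density is a measure of total variation $1/a$. Thus $\chi(u)=\prod_j\chi_1(u_j)$ satisfies $|\partial^\alpha\chi|\le a^{-|\alpha|}$ for $|\alpha|\le N$. It equals one on $\mathbb D$ and vanishes for $|u|_\infty\ge36p+1$.

Fix a real Schwartz function $\Psi$ whose Fourier transform equals one near the origin and vanishes for $|\xi|_\infty>1/(2\pi)$. Then $\int\Psi P=P(0)$ for every polynomial $P$, and Bernstein's inequality gives $\int|\partial^\alpha\Psi|\le\int|\Psi|$ for all $\alpha$. Put $\Psi_a=a^{-p}\Psi(\cdot/a)$ and $H=(\chi\Psi_a)*F_Q$. This is a smooth function on $(-2,2)^p$.

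For $x\in\mathbb D$, let $P_x(u)$ be the Taylor polynomial of $u\mapsto F_Q(x-u)$ at zero of degree $\lceil q\rceil-1$. Then
\[
H(x)-F_Q(x)=\int\chi\Psi_a(u)\{F_Q(x-u)-P_x(u)\}\,du-\int(1-\chi)\Psi_a(u)P_x(u)\,du.
\]
Both integrands are bounded by $C|\Psi_a(u)||u|^q$, the second because it vanishes on $\mathbb D$. Hence $|H-F_Q|\le CT^{-q}$ on $\mathbb D$.

Let $\Pi_T$ be the Taylor polynomial of $H$ at the origin of degree $T$. By Leibniz's rule, $|\partial^\alpha H|\le C(2/a)^N$ for $|\alpha|=N$, with $C$ independent of $N$. Therefore, on $\mathbb D$,
\[
|H-\Pi_T|\le C\,\frac{p^N}{N!}\Big(\frac N{6p}\Big)^N\le C(e/6)^N\le CT^{-q}.
\]
Finally, suppose that $P$ is homogeneous and $P(\partial)F_Q=0$. Then $P(\partial)H=0$. Comparing Taylor coefficients shows that $P(\partial)$ annihilates each homogeneous term of the Taylor series of $H$. So $\Pi_T\in V_T$. \hfill$\Box$

\bigskip
The following lemma is the key step. Its constant does not depend on the space $V$, which is why cancellation does no harm.

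\begin{lemma}\label{le2}
Let $V$ be a $k$-dimensional space of real polynomials that is invariant under translations and dilations, and let $j,\ell,m\ge1$ be integers. There is a set $S$, made up of the inner blocks and at most $m$ outer blocks, such that
\[
\sum_{\nu\notin S}|{\cal F}(Wf)(\nu)|^2\le C\Big(\frac k{\ell m}\Big)^j\int_{\mathbb D}f^2\qquad\text{for all }f\in V,
\]
where $C$ depends only on $p$ and $j$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{le2}}. \emph{Step 1: a reproducing filter.} Let $A=[0,1/(2j)]^p$, and let $e_1,\ldots,e_k$ be an orthonormal basis of $V$ in $L^2(A)$. Since $\int_A\sum_ie_i^2=k$, some $x_0\in A$ has $\sum_ie_i(x_0)^2\le(2j)^pk$. Define
\[
\phi(u)={\bf 1}(x_0-u\in A)\sum_{i=1}^ke_i(x_0)e_i(x_0-u).
\]
Then $\int\phi^2\le(2j)^pk$, $\phi$ vanishes for $|u|_\infty>1/(2j)$, and $f(x_0)=\int\phi(u)f(x_0-u)du$ for $f\in V$. Apply this to $y\mapsto f(x+s(y-x_0))$, which also lies in $V$. We obtain $f(x)=\int\phi(u)f(x-su)du$ for all $x$ and all $s>0$. The averaged filter
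\[
\bar\phi=2\int_{1/2}^1s^{-p}\phi(\cdot/s)\,ds,\qquad {\cal F}\bar\phi(\xi)=2\int_{1/2}^1{\cal F}\phi(s\xi)\,ds,
\]
therefore satisfies $\bar\phi*f=f$. Its $j$-fold convolution is supported in $[-1/2,1/2]^p$, so $Wf=W\cdot\{\bar\phi^{*j}*(f{\bf 1}_{\mathbb D})\}$. Hence
\begin{equation}\label{conv}
{\cal F}(Wf)(\nu)=\int{\cal F}W(\nu-\xi)\,\{{\cal F}\bar\phi(\xi)\}^j\,{\cal F}(f{\bf 1}_{\mathbb D})(\xi)\,d\xi.
\end{equation}

\emph{Step 2: a bound for each coefficient.} Put
\[
\omega(y)=(1+|y|)^{-2p},\qquad M=\omega*|{\cal F}\phi|^2,\qquad \mu(\nu)=\int_{1/2}^1M(s\nu)\,ds.
\]
We have $\phi=\phi\zeta$ for a fixed smooth compactly supported $\zeta$ equal to one on $\mathbb D$. So ${\cal F}\phi={\cal F}\zeta*{\cal F}\phi$, and the Cauchy--Schwarz inequality gives $|{\cal F}\phi|^2\le CM$. The definition of $\omega$ gives
\begin{equation}\label{slow}
M(\xi)\le(1+|\xi-\xi'|)^{2p}M(\xi').
\end{equation}
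It follows that $|{\cal F}\bar\phi(\xi)|^2\le C(1+|\xi-\nu|)^{2p}\mu(\nu)$. Since $|{\cal F}W(y)|(1+|y|)^{jp}\le C\omega(y)$, (\ref{conv}) and the Cauchy--Schwarz inequality yield
\begin{equation}\label{coef}
|{\cal F}(Wf)(\nu)|^2\le C\mu(\nu)^ja_\nu,\qquad a_\nu=\big(\omega*|{\cal F}(f{\bf 1}_{\mathbb D})|^2\big)(\nu).
\end{equation}
By Plancherel's theorem, $\sum_\nu a_\nu\le C\int_{\mathbb D}f^2$.

\emph{Step 3: summation over blocks.} For an outer block $b$ with anchor $z$, let $\mu_b=\max_{\nu\in b}\mu(\nu)$. By (\ref{anchor}) and (\ref{slow}), $\mu_b\le C\int_{1/2}^2M(sz)ds$. Thus $\sum_b\mu_b\le C\int M\,d\Lambda$, where
\[
\Lambda(E)=\int_{1/2}^2\#\{\text{anchors }z:sz\in E\}\,ds.
\]
We claim that $\Lambda(E)\le6\cdot3^p/\ell$ for every unit cube $E$ with sides parallel to the axes. Let $y$ be the center of $E$. The integrand is at most $3^p$, and it vanishes unless $\big|si\ell-|y|_\infty\big|\le1/2$ for some integer $i\ge1$. For a given $i$, this confines $s$ to an interval of length $1/(i\ell)$. Let $i_0$ be the smallest $i$ whose interval meets $[1/2,2]$; if there is none, $\Lambda(E)=0$. Any other such $i$ satisfies $i\ell/2\le|y|_\infty+1/2\le2i_0\ell+1$, and so $i\le6i_0$. The total length of these intervals is at most $6/\ell$, which proves the claim.

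Summing over unit cubes gives $\sup_y\int\omega(\xi-y)\Lambda(d\xi)\le C/\ell$. Therefore
\[
\sum_b\mu_b\le\frac C\ell\int|{\cal F}\phi|^2\le\frac{Ck}\ell.
\]
Let $S$ contain the inner blocks and the $m$ outer blocks with the largest $\mu_b$. Outside $S$ we have $\mu(\nu)\le Ck/(\ell m)$, and (\ref{coef}) completes the proof. \hfill$\Box$

\begin{lemma}\label{le3}
Let $F\in\Hol$. For every $Q$ and all integers $T,\ell\ge1$, there is a union $S$ of at most $C\{T\bar r_T(F)/\ell+\log(2T)+\ell^p\}$ blocks such that
\[
\sum_{\nu\notin S}|\langle w_QF,h_{Q,\nu}\rangle|^2\le C|Q|T^{-2q},
\]
where $C$ depends only on $p$, $q$ and $L$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{le3}}. In local coordinates, $\langle w_QF,h_{Q,\nu}\rangle=|Q|^{1/2}{\cal F}(WF_Q)(\nu)$. Put $J=\lfloor\log_2T\rfloor$, $f_0=\Pi_1$, and $f_i=\Pi_{2^i}-\Pi_{2^{i-1}}$ for $1\le i\le J$. By Lemma \ref{le1}, $f_i\in V_{2^i}$ and, on $\mathbb D$,
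\[
|f_i|\le C2^{-iq},\qquad\Big|F_Q-\sum_{i=0}^Jf_i\Big|\le CT^{-q}.
\]
By (\ref{dim}), $\dim V_{2^i}\le2^{i+1}\bar r_T(F)$. Apply Lemma \ref{le2} to $V_{2^i}$ with $j=\lceil4q+4\rceil$ and $m_i=\lceil2^{(i+J)/2}\bar r_T(F)/\ell\rceil$, and call the resulting set $S_i$. Then
\[
\Big\{\sum_{\nu\notin S_i}|{\cal F}(Wf_i)(\nu)|^2\Big\}^{1/2}\le C2^{-j(J-i)/4}2^{-iq}\le CT^{-q}2^{-(J-i)}.
\]
Take $S=\bigcup_iS_i$. The error bound follows from the triangle inequality and Parseval's identity. There are at most $(2\ell)^p$ inner blocks, and $\sum_im_i\le CT\bar r_T(F)/\ell+J+1$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{th2}}. Put $T_Q=\lfloor T|Q|^\gamma\rfloor$. As $1-\gamma=2q\gamma$,
\begin{equation}\label{alloc}
|Q|T_Q^{-2q}\le C|Q|^\gamma T^{-2q}\ \text{ if }T_Q\ge1,\qquad |Q|\le|Q|^\gamma T^{-2q}\ \text{ if }T_Q=0.
\end{equation}
If $T_Q=0$, take $f_Q=0$. Otherwise apply Lemma \ref{le3} with $T_Q$ and $\ell=1$, and let $f_Q$ be the projection of $w_QF$ on the frequencies in $S$. In both cases $f_Q$ has at most $CT|Q|^\gamma\bar r_T(F)$ terms, and $\|w_QF-f_Q\|^2\le C|Q|^\gamma T^{-2q}$. Each point lies in at most $2^p$ rectangles, so $\|F-\sum_Qf_Q\|^2\le2^p\sum_Q\|w_QF-f_Q\|^2$. Both claims now follow from (\ref{summ}). \hfill$\Box$

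\bigskip
For the statistical bound we need the restricted isometry property of bounded orthonormal systems \citep[Theorem 12.31]{FR13}.

\begin{lemma}\label{le4}
Let $\varphi_1,\ldots,\varphi_N$ be complex functions that are bounded by $A$ and orthonormal with respect to the law of $X$, and let $X_1,\ldots,X_{n_1}$ be independent copies of $X$. There is a universal constant $C$ such that, if $n_1\ge CA^2s\log^4N$, then with probability at least $1-N^{-\log^3N}$,
\[
\frac12|a|^2\le\frac1{n_1}\sum_{i=1}^{n_1}\Big|\sum_\nu a_\nu\varphi_\nu(X_i)\Big|^2\le\frac32|a|^2
\]
for all $a\in\mathbb C^N$ with at most $s$ nonzero entries.
\end{lemma}

\noindent{\bf Proof of Theorem \ref{th3}}. Fix $F\in\Hol$, write $\rho=\rho_n(F)$, and let $T$ attain the minimum in its definition. Since $1\le\bar r_T(F)\le(T+1)^{p-1}$,
\begin{equation}\label{range}
n^{-2q/(2q+1)}\le\rho\le Cn^{-2q/(2q+p)}.
\end{equation}
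As $|\widehat G|\le2^p\ell$, we may assume that $n$ is large, so that $\ell\ge L$ and $T\le n$. Fix a retained rectangle $Q$ and put $G_Q=w_QG$. Steps 1--3 show that some nonrandom $t\in\{0,\ldots,n\}$ satisfies
\begin{equation}\label{local}
\E\|\widetilde f_t-G_Q\|^2\le C\left\{\|w_Q(G-F)\|^2+\rho|Q|^{\gamma/2}+\ell^{p+6}/n\right\}.
\end{equation}
Let $T_Q=\lfloor T|Q|^\gamma\rfloor$. If $T_Q=0$, then $t=0$ works by (\ref{alloc}), because $\|G_Q\|^2\le L^2|Q|$. So assume $T_Q\ge1$.

\emph{Step 1: comparison functions.} Put $J=\lfloor\log_2T_Q\rfloor$. For $0\le i\le J$, apply Lemma \ref{le3} with $2^i$ in place of $T$. Let $f^{(i)}$ be the projection of $w_QF$ on the frequencies of the resulting set that satisfy $|\nu|_\infty\le n$. The periodic extension of $WF_Q$ is $q$-smooth, so by Jackson's theorem this restriction adds at most $C|Q|n^{-2q}$ to the squared error. Thus $f^{(i)}$ uses $m_i\ge1$ blocks, and
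\begin{equation}\label{ref}
m_i\le C\{2^i\bar r_T(F)/\ell+\ell^p\},\qquad\|f^{(i)}-G_Q\|^2\le2\|w_Q(G-F)\|^2+C|Q|4^{-iq}.
\end{equation}
Set $\kappa=\max(2/\underline c,3\overline c/2)\ge2$, $\theta=2^{-2q-1}$, $s_i=\lceil\kappa^2m_i\log(1/\theta)\rceil\ge m_i$, and $t_*=\sum_{i=0}^Js_i$. Then
\begin{equation}\label{steps}
\ell t_*/n\le C\{\rho|Q|^\gamma+\ell^{p+2}/n\}.
\end{equation}

Let $c_1\in(0,1)$ be a small constant, fixed in Step 2. Suppose that $\ell t_*>c_1n|Q|/\ell^4$. Then (\ref{steps}) gives $|Q|\le C(\ell^4\rho|Q|^\gamma+\ell^{p+6}/n)$. By (\ref{range}), this implies $|Q|\le Cn^{-c}$, and hence $\ell^4|Q|^{\gamma/2}\le C$. So $|Q|\le C(\rho|Q|^{\gamma/2}+\ell^{p+6}/n)$, and (\ref{local}) again holds with $t=0$. From now on, assume $\ell t_*\le c_1n|Q|/\ell^4$. In particular, $t_*\le n$.

\emph{Step 2: two events.} Let $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ refer to the empirical measure of the first half of the sample. The functions $h_{Q,\nu}f_X^{-1/2}$ are orthonormal for the law of $X$ and bounded by $(\underline c|Q|)^{-1/2}$. If $c_1$ is small enough, Lemma \ref{le4} applies with $s=2^{p+1}\ell t_*$. So, with probability at least $1-1/n$,
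\begin{equation}\label{rip}
\kappa^{-1}\|f\|^2\le\|f\|_n^2\le\kappa\|f\|^2\quad\text{for all $f$ using at most $2t_*$ blocks}.
\end{equation}

Define the excess empirical loss
\[
D(f)=\|w_QY-f\|_n^2-\|w_QY-G_Q\|_n^2=\|f-G_Q\|_n^2-2\langle w_Q\varepsilon,{\rm Re}f-G_Q\rangle_n.
\]
Condition on the covariates. For $f$ using a given set of $m$ blocks, the vector of values of ${\rm Re}f-G_Q$ lies in a real subspace of dimension $k\le2^{p+1}m\ell+1$. By the sub-Gaussian tail bound and a $1/2$-net of its unit sphere, the projection of $(w_Q(X_i)\varepsilon_i)_i$ on this subspace has squared length at most $8\sigma^2(k\log5+x)$ with probability at least $1-e^{-x}$. There are at most $(3n)^{pm}$ sets of $m$ blocks. Take $x=C(m+1)\ell$ and a union bound over all sets and all $m\ge0$. With probability at least $1-1/n$, every $f$ using $m$ blocks then satisfies
\begin{equation}\label{noise}
\big|D(f)-\|f-G_Q\|_n^2\big|\le\tfrac12\|f-G_Q\|_n^2+C(m+1)\ell/n.
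\end{equation}
Let ${\cal E}$ be the event on which both (\ref{rip}) and (\ref{noise}) hold.

\emph{Step 3: the forward pass.} We compare the path with the $f^{(i)}$ in turn, a device taken from the analysis of greedy algorithms \citep[see][]{Z11}. Work on ${\cal E}$ and write $D_t=D(\widehat f_t)$. For $t<t_*$, let $e=w_QY-\widehat f_t$ be the residual, and decompose $u=f^{(i)}-\widehat f_t$ into its block components $u_b$. By (\ref{rip}), $\|u\|_n^2\ge\kappa^{-2}\sum_b\|u_b\|_n^2$. The residual is orthogonal to the blocks already selected. With $v_b=\kappa^{-2}u_b$, it follows that
\[
D_t-D(f^{(i)})=2{\rm Re}\langle e,u\rangle_n-\|u\|_n^2\le\kappa^2\sum_b\left\{2{\rm Re}\langle e,v_b\rangle_n-\|v_b\|_n^2\right\},
\]
where the sum is over the blocks of $f^{(i)}$ not yet selected. Each term equals $D_t-D(\widehat f_t+v_b)$, which is at most $D_t-D_{t+1}$. Hence
\[
D_{t+1}-D(f^{(i)})\le\{1-1/(\kappa^2m_i)\}\{D_t-D(f^{(i)})\}.
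\]
After $s_i$ steps, this gives $(D_{t+s_i})_+\le\theta(D_t)_++D(f^{(i)})_+$. Using $i=0,\ldots,J$ in succession,
\[
D_{t_*}\le\theta^{J+1}D(0)_++\sum_{i=0}^J\theta^{J-i}D(f^{(i)})_+.
\]
Applying (\ref{noise}) to each term yields
\[
\|\widehat f_{t_*}-G_Q\|_n^2\le C\Big\{\theta^{J+1}\|G_Q\|_n^2+\sum_{i=0}^J\theta^{J-i}\|f^{(i)}-G_Q\|_n^2+\frac{\ell t_*}n\Big\}.
\]
Moreover, $\widehat f_{t_*}-f^{(J)}$ uses at most $2t_*$ blocks, so (\ref{rip}) gives
\[
\|\widehat f_{t_*}-G_Q\|^2\le C\left\{\|\widehat f_{t_*}-G_Q\|_n^2+\|f^{(J)}-G_Q\|_n^2+\|f^{(J)}-G_Q\|^2\right\}.
\]
For nonrandom $f$ we have $\E\|f\|_n^2\le\overline c\|f\|^2$, and $\sum_i\theta^{J-i}4^{-iq}\le2\cdot4^{-Jq}$. By (\ref{ref}),
\[
\E\big[{\bf 1}_{\cal E}\|\widehat f_{t_*}-G_Q\|^2\big]\le C\left\{\|w_Q(G-F)\|^2+|Q|T_Q^{-2q}+\ell t_*/n\right\}.
\]
Taking the real part and truncating do not increase the error. After truncation, the complement of ${\cal E}$ contributes at most $C\ell^2/n$. With (\ref{alloc}) and (\ref{steps}), this proves (\ref{local}) for $t=t_*$.

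\emph{Step 4: validation.} Condition on the first half of the sample, and let $n_2$ be the size of the second half. For a new observation, put $U_t=(\widetilde f_t-G_Q)(X)$ and $Z_t=U_t^2-2w_Q(X)\varepsilon U_t$. The selected index minimizes the average $\overline Z_t$ over the second half. We have $|U_t|\le2\ell$. For $\lambda=\min\{1/(4\ell^2),1/(8\sigma^2)\}$,
\[
\E(e^{-\lambda Z_t}\mid X)\le e^{-3\lambda U_t^2/4}\le1-\lambda U_t^2/2.
\]
Thus $\E\exp\{\lambda n_2(\E U_t^2/2-\overline Z_t)\}\le1$ for each $t$, and Jensen's inequality gives
\[
\E\max_{0\le t\le n}(\E U_t^2/2-\overline Z_t)\le\frac{\log(n+1)}{\lambda n_2}\le\frac{C\ell^3}n.
\]
Since $\E\overline Z_t=\E U_t^2$, the selected function has expected squared error, under the law of $X$, at most $2\min_t\E U_t^2+C\ell^3/n$. By the bounds on $f_X$, (\ref{local}) therefore holds with $\widehat G_Q$ in place of $\widetilde f_t$.

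\emph{Step 5: summation.} The retained windows sum to one outside a set of volume at most $2p/n$, and $\widehat G_Q-G_Q$ vanishes outside $Q$. Also $\sum_Qw_Q^2\le1$, and there are $O(\ell^p)$ retained rectangles. By (\ref{summ}),
\[
\E\|\widehat G-G\|^2\le2^{p+1}\sum_Q\E\|\widehat G_Q-G_Q\|^2+\frac Cn\le C\left\{\|G-F\|^2+\rho+\frac{\ell^{2p+6}}n\right\}.
\]
The last term is at most $C\rho$ by (\ref{range}). \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{th4}}. (i) By Proposition \ref{pr1}(i), $\bar r_T(G)\le K(T+1)^{R-1}$. If $K\le n$, the choice $T=\lceil(n/K)^{1/(2q+R)}\rceil$ gives $\rho_n(G)\le C(K/n)^{2q/(2q+R)}$. Together with (\ref{range}), this shows that $\rho_n(G)\le C\psi_n(K,R)$ for all $K$. Now apply Theorem \ref{th3}.

(ii) For $R=p$, the class is $\Hol$ and the bound is classical \citep{S82}. Let $s=p-R\ge1$, and write $x=(u,y)$ with $u\in(0,1)^R$ and $y\in(0,1)^s$. Put
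\[
J=\left\lfloor\min\{K^{1/s},n^{1/(2q+p)}\}\right\rfloor,\qquad N=\left\lceil(n/J^s)^{1/(2q+R)}\right\rceil.
\]
Then $J^s\le K$, $N\ge n^{1/(2q+p)}\ge J$, $nN^{-2q}\le N^RJ^s$ and $N^{-2q}\ge c\,\psi_n(K,R)$.

\emph{Step 1: a packing by varying-coefficient models.} Let $J_1=\max\{1,\lfloor c_2J\rfloor\}$ for a small constant $c_2$. Divide $(0,1)^s$ into $J_1^s$ equal cubes, and call the concentric cube of half the side the core of each. For every labelling $b$ of these cubes by $0$ and $1$, there is a polynomial $P_b$ of degree less than $J$ in each variable that is within $1/4$ of the label on each core and bounded by $2$ on $[-1,2]^s$. If $J_1=1$, take a constant. Otherwise, apply Jackson's theorem to a $[0,1]$-valued function with Lipschitz constant $CJ_1$ that equals the labels on the cores; the error is at most $CJ_1/J\le1/4$. Bernstein's inequality gives $|\partial^\alpha P_b|\le C_\alpha J^{|\alpha|}$ on $[0,1]^s$.

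Fix a nonzero smooth function $\zeta$ with compact support in $(0,1)^R$. For a family $b=(b_a)$ of labellings indexed by $a\in\{0,\ldots,N-1\}^R$, define
\[
F_b(u,y)=c_3N^{-q}\sum_a\zeta(Nu-a)P_{b_a}(y).
\]
Since $J\le N$, we have $|\partial^\alpha F_b|\le C_\alpha c_3N^{|\alpha|-q}$. Hence $F_b\in{\cal H}(q,L/2)$ for small $c_3$. Regard $b$ as a binary vector of length $M=N^RJ_1^s$. By the Varshamov--Gilbert lemma \citep[Lemma 2.9]{T09}, there are at least $2^{M/8}$ such vectors that differ pairwise in at least $M/8$ entries. For any two of them,
\begin{equation}\label{pack}
c\,c_3^2N^{-2q}\le\|F_b-F_{b'}\|^2\le Cc_3^2N^{-2q}.
\end{equation}

\emph{Step 2: passage to model (\ref{model}).} Write $F_b=\sum_\beta y^\beta g_\beta(u)$, where $\beta$ ranges over $\{0,\ldots,J-1\}^s$ and each $g_\beta$ is smooth on $\mathbb R^R$. Choose smooth $H_\beta$ with $\partial_{u_1}^{|\beta|}H_\beta=g_\beta$. Then
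\[
y^\beta g_\beta(u)=\partial_v^\beta H_\beta(u_1+v\tp y,u_2,\ldots,u_R)\big|_{v=0}.
\]
Replace $\partial_v^\beta$ by the corresponding forward difference quotient with step $\eta$. Only the $J^s$ points $v\in\eta\{0,\ldots,J-1\}^s$ occur. Collecting terms by $v$ gives a function $F_{b,\eta}$ of the form (\ref{model}) with at most $K$ summands, whose matrices do not depend on $b$. As $\eta\to0$, $F_{b,\eta}$ converges to $F_b$ uniformly on $\X$, together with each of its derivatives. For small $\eta$, the finitely many functions $F_{b,\eta}$ therefore lie in ${\cal G}(K,R)$ and satisfy (\ref{pack}) with adjusted constants.

The Kullback--Leibler divergence between any two of the corresponding laws of the sample is at most $Cc_3^2nN^{-2q}\le Cc_3^2M$. For small $c_3$ and large $n$, Fano's lemma \citep[Section 2.7]{T09} bounds the minimax risk below by $cN^{-2q}\ge c\,\psi_n(K,R)$. All the hypotheses share the same matrices, so the bound also holds when these are known. \hfill$\Box$

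\end{document}
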